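# Active Labeling with Small Baskets: An Arcsine Rate for Median Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Median regression with labels in $\mathbb R^m$ can be learned at rate $T^{-1/2}$ from $T$ half-space questions, one per label. Each of these questions involves all $m$ coordinates. We ask what can be learned when a question may involve only $k$ of them. For all budgets $m\le T\le m\exp(m^{1/3})$, we show that the minimax excess risk is, up to a factor $\sqrt{\log T}$,
$$\Big(\frac mT\Big)^{\alpha},\qquad \alpha=\frac1\pi\arcsin\frac{k}{2m-k}.$$
This rate is reached by a stochastic gradient descent that varies the size of its questions and sometimes steps away from the label. For labels with bounded noise level, the exponent of $T$ becomes $2\alpha/(1+2\alpha)$. With an unlimited budget and $k<m$, the best error is $\exp(-\Theta(k^2/m))$.

## 1 Introduction

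Annotation is cheaper when the annotator only has to say yes or no. Cabannes, Bach, Perchet and Rudi (2022) showed that one such answer per sample is enough for robust regression. They draw a random hyperplane through the current prediction and ask on which side the label lies. The answer gives an unbiased stochastic gradient of the absolute deviation loss. In their pricing illustration, the label lists what a customer would pay for $m$ items, and the question is whether the customer buys a weighted basket at a posted price.

A random hyperplane corresponds to a basket that contains every item in the store. In this paper, we limit baskets to $k$ items. For least-squares with bounded labels, this does not change the exponent of $T$, because the gradient can be estimated one coordinate at a time. The gradient of the absolute deviation is a normalized residual, and the normalization couples all coordinates. We determine the cost of this coupling.

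Our contributions are as follows.

1. In Section 3, we show that the mean gradient given by a random basket is an analytic function of the basket density, with a dimension-free bound. It can therefore be extrapolated to the full basket. Section 4 turns this into an algorithm.
2. In Section 5, we prove that the algorithm has the optimal exponent $\alpha$ among all adaptive strategies. Leaving out any fixed fraction of the items lowers the exponent. With two thirds of the items, the rate is $(m/T)^{1/6}$.
3. In the same section, we find the optimal exponent under bounded noise, and the error that remains with an unlimited budget.

Section 6 shows that the exponent is specific to half-spaces. Arbitrary yes/no questions about two thirds of the items recover the rate $(m/T)^{1/2}$.

**Related work.** For $k=m$, Cabannes et al. (2022) bound the minimax risk between the orders $T^{-1/2}$ and $m^{3/2}T^{-1/2}$. We know of no earlier minimax rate for $k<m$. Single coordinates give access to the coordinate-wise median, whose risk is within a factor $1.55$ of that of the geometric median (Gravin and Jia, 2025). With missing coordinates, one can minimize the distance on the observed ones (*Geometric median and missing data*, 2026), which in general changes the minimizer. When the restriction concerns input attributes, Bullins, Hazan and Koren (2016) show that the absolute loss has a precision floor.

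Technically, the closest problem is lossy population recovery, where a distribution on binary strings is estimated from samples with erased bits (Dvir et al., 2012; Moitra and Saks, 2013). Its sharp exponent, with a transition when half of the bits are erased, was found by Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017). We borrow from these works the use of bounded analytic functions on the disc, both for estimators and for hard instances. Their observations reveal a generating function on a smaller disc. Half-space questions reveal ours only on a segment, which leads to a different exponent. Our extrapolation formula is a form of sinc interpolation (Stenger, 1993), and our error floor comes from approximate inclusion–exclusion (Linial and Nisan, 1990; Buhrman et al., 1999).

## 2 The "small basket" problem

Let $m\ge2$, and let $(X,Y)\sim\rho$ with $Y\in\mathbb R^m$ and $\mathbb E\|Y\|<\infty$. Median regression minimizes
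$$\mathcal R(f)=\mathbb E\|f(X)-Y\|,$$
where the norm is Euclidean. We keep the model of Cabannes et al. (2022).

**Assumption 1.** For a known feature map $\varphi$ into a separable Hilbert space $\mathcal H$, with $\|\varphi\|\le1$, the risk is minimized over all measurable functions by $f^*=\theta^*\varphi$, where $\theta^*\in\mathbb R^m\otimes\mathcal H$ and $\|\theta^*\|\le1$.

With bounds $\|\varphi\|\le\kappa$ and $\|\theta^*\|\le M$, all risks below are multiplied by $\kappa M$.

Independent samples $(X_t,Y_t)_{t\le T}$ arrive in a stream. After seeing $X_t$, the learner chooses a threshold $c_t$ and a vector $u_t$ *with at most $k$ nonzero coordinates*, where $1\le k\le m$. It then observes $\operatorname{sign}(\langle u_t,Y_t\rangle-c_t)$, with $\operatorname{sign}(0)=1$. Its choices may be randomized and may depend on the whole past. We study
$$\mathcal E(T)=\sup_\varphi\ \inf_{\text{learners}}\ \sup_\rho\ \big(\mathbb E\,\mathcal R(\hat f)-\mathcal R(f^*)\big),$$
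where $\rho$ satisfies Assumption 1 and $\hat f$ is any function that the learner outputs. We write $\mathcal E(T,\sigma)$ when $\rho$ must also satisfy $\mathcal R(f^*)\le\sigma$.

Throughout, $T\ge m$, and
$$n=\frac Tm,\qquad \alpha=\frac1\pi\arcsin\frac k{2m-k}\in\Big[\frac{k}{2\pi m},\frac{k}{2m}\Big].$$
The letters $c,C$ denote positive universal constants, whose values may change between lines. For $x\in\mathbb R^m$, we set $\hat x=x/\|x\|$, with $\hat0=0$. The vector $x_S$ keeps the coordinates of $x$ in $S$ and sets the others to zero.

## 3 Small baskets as stochastic gradients

In this section, we reconstruct the gradient $\hat x$ of the norm from sparse questions about a residual $x$. Proofs are in Appendix B.

For a standard Gaussian vector $g$ and a fixed set $S$,
$$\mathbb E\big[\operatorname{sign}(\langle g_S,x\rangle)\,g_S\big]=\sqrt{2/\pi}\ \widehat{x_S}.\tag{1}$$
We say that a random set $S$ has *density* $\lambda$ if it contains each coordinate independently with probability $\lambda$. Such baskets give access to
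$$F_x(\lambda)=\mathbb E\,[\widehat{x_S}].$$
This is a polynomial in $\lambda$. We want $F_x(1)=\hat x$, and we can afford densities up to about $k/m$. Although the degree of $F_x$ can be $m$, its size is controlled independently of $m$.

**Lemma 1 (Dimension-free continuation).** For every $x\in\mathbb R^m$ and every complex $\lambda$ with $|1-\lambda|<1$,
$$\|F_x(\lambda)\|\le\frac{|\lambda|}{\sqrt{1-|1-\lambda|}}.$$

It remains to extrapolate from a radial segment of this disc to its center. Given a maximal density $q\in(0,1)$ and a frequency $L>0$, put $a=q/(2-q)$ and $\beta=\arcsin a$. For $j\ge0$, define
$$t_j=\frac{(j+\frac12)\pi}{L},\qquad \lambda_j=\frac{2a}{a+\cosh t_j}\le q,\qquad w_j=(-1)^j\,\frac{\cosh(L(\frac\pi2-\beta))}{L}\cdot\frac{2a\sinh t_j}{\cosh^2t_j-a^2}.\tag{2}$$

**Lemma 2 (Extrapolation).** If $\beta L\ge2$, then for every $x$,
$$\Big\|\sum_jw_jF_x(\lambda_j)-\hat x\Big\|\le C\sqrt{\beta L}\,e^{-\beta L},\qquad W:=\sum_j|w_j|\le C\sqrt{\beta L}\,e^{(\pi/2-\beta)L}.$$

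The first quantity is a bias, and the second controls the standard deviation. Balancing the bias with $W/\sqrt n$ gives $L=\pi^{-1}\log n$ and an error of about $n^{-\beta/\pi}$.

## 4 Median regression

In this section, we turn the extrapolation formula into a streaming procedure.

> **Algorithm 1: Median regression with small baskets.**
> Start from $\theta_0=0$. For $t=1,\dots,T$:
> 1. Draw $j$ with probability $|w_j|/W$, and draw $S$ with density $\lambda_j$. If $|S|>k$, replace $S$ by $\emptyset$.
> 2. Draw a standard Gaussian vector $g$ and query $A_t=\operatorname{sign}\langle g_S,\,Y_t-\theta_{t-1}\varphi(X_t)\rangle$.
> 3. Let $\theta_t$ be the projection on the unit ball of $\theta_{t-1}+(mT)^{-1/2}(-1)^jA_t\,g_S\otimes\varphi(X_t)$.
>
> Output $\hat f=\bar\theta\varphi$, where $\bar\theta=T^{-1}\sum_{t<T}\theta_t$.

When $j$ is odd, the update moves away from the label. These steps cancel most of the bias of the other steps. The mean gradient followed by the algorithm is proportional to
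$$\Gamma(x)=\sum_jw_j\,\mathbb E_{\lambda_j}\big[\mathbf 1_{|S|\le k}\,\widehat{x_S}\big].$$

To make oversized baskets rare, we take $q$ slightly below $k/m$. For a tuning parameter $N\ge1$, set
$$L=\frac{\log N}{\pi},\qquad q=\sin^2\bigg(\arcsin\sqrt{\frac km}-\sqrt{\frac{\log N}{2m}}\bigg),\qquad \varepsilon_N=\sqrt{1+\alpha\log N}\;N^{-\alpha\left(1-\sqrt{8\log (N)/k}\right)}.\tag{3}$$

**Proposition 3 (Bias and variance).** If $\varepsilon_N\le e^{-2}$, the choice (3) gives $\sup_x\|\Gamma(x)-\hat x\|\le C\varepsilon_N$ and $W\le C\varepsilon_N\sqrt N$.

When $\varepsilon_N>e^{-2}$, we output $\hat f=0$, whose excess risk is at most one.

## 5 Statistical analysis

In this section, we state the rates. Proofs are in Appendix A.

**Theorem 1 (Convergence rates).** For every $1\le N\le n$, the procedure of Section 4 has expected excess risk at most $C\varepsilon_N$. In particular, if $k\log^3n\le m^2$,
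$$\mathcal E(T)\le C\sqrt{1+\alpha\log n}\;\Big(\frac mT\Big)^\alpha.$$

The condition holds whenever $T\le m\exp(m^{1/3})$. The exponent remains $(1-o(1))\alpha$ as long as $\log n=o(k)$.

Algorithm 1 chooses its baskets blindly. The next theorem shows that choosing their items, weights and prices adaptively cannot improve the exponent.

**Theorem 2 (Minimax optimality).** For all $1\le k\le m\le T$,
$$\mathcal E(T)\ge\frac{c}{\sqrt{1+\alpha\log n}}\Big(\frac mT\Big)^\alpha.$$
If $k<m$, then also $\mathcal E(T)\ge c\exp(-Ck^2/m)$. Both bounds hold with a constant feature map, that is, for estimating a single geometric median.

The number $2\alpha$ is the probability that a planar Brownian motion started at zero hits the segment $[1-k/m,1]$ before the unit circle. This harmonic measure is familiar from Beurling's projection theorem (Garnett and Marshall, 2005).

Taking $\log N=\min(\log n,k/32)$ in Theorem 1 gives a description valid for every budget. For $k<m$,
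$$c\,e^{-C\mu}\le\mathcal E(T)\le Ce^{-c\mu},\qquad \mu=\frac km\min(k,\log n).$$
There are thus two thresholds as $m$ grows. The error can vanish for some budget if and only if $k\gg\sqrt m$. It can vanish for a polynomial budget if and only if $k\gg m/\log m$.

Assumption 1 allows arbitrarily large noise, and the proof of Theorem 2 uses this freedom. Bounding the noise improves the exponent, but it stays below $1/2$ for every $k<m$.

**Theorem 3 (Bounded noise).** Let $\gamma=2\alpha/(1+2\alpha)$. If $k\log^3n\le m^2$ and $1\le\sigma\le n^\alpha$, then
$$\frac{c\,\sigma}{\log^6(eT)}\Big(\frac1{\sigma^2T}\Big)^{\gamma}\le\mathcal E(T,\sigma)\le C\sigma\log(en)\Big(\frac m{\sigma^2T}\Big)^{\gamma}.$$

The upper bound comes from the same algorithm with a smaller $N$. The improvement arises because a gradient bias $\varepsilon$ costs only $O(\varepsilon^2\mathcal R(f^*))$, even though we assume no strong convexity. The two sides differ by at most $\sqrt m$ and logarithms, so they identify the exponent of $T$ once $\log T\gg\log m$.

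| $k/m$ | 0.1 | 1/2 | 2/3 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| $\alpha$ (arbitrary noise) | 0.017 | 0.108 | 1/6 | 0.305 | 0.437 | 1/2 |
| $\gamma$ (bounded noise) | 0.032 | 0.178 | 1/4 | 0.379 | 0.466 | 1/2 |

## 6 Discussion

### 6.1 Beyond half-spaces

A small-basket question is limited in three ways: it returns one bit, it reads $k$ coordinates, and it is a linear threshold. When $k/m$ is bounded away from one half from above, the first two limits alone do not change the exponent.

**Proposition 4 (Arbitrary questions).** Let $k\ge(\frac12+2\eta)m$ with $\eta>0$. If the learner may ask, for each label, one arbitrary yes/no question about $k$ of its coordinates, it can achieve an excess risk of at most
$$C\eta^{-1/2}\big(\sqrt{m/T}+e^{-2\eta^2m}\big).$$

The proof, in Appendix C, combines Lemma 1 with the idea behind the unbiased estimator of population recovery (Dvir et al., 2012).

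### 6.2 Remaining gaps

For $k=m$, our arguments lose no logarithm and give $\mathcal E(T)\asymp\sqrt{m/T}$. For the upper bound, use the single density $\lambda_0=1$ with $w_0=1$ in (4) below. For the lower bound, use Proposition 5 with $V=0$ and $\xi$ Bernoulli of mean $(2000n)^{-1/2}$.

For $k<m$, we have not determined the exact logarithmic factor, the constant in the exponent once $\log n$ is of order $k$ or larger, or the dependence on $m$ in Theorem 3.

## 7 Conclusion

We have determined how the size of half-space questions governs the rate of median regression. The optimal exponent is half of a harmonic measure, and it is reached by mixing baskets of several sizes with alternating signs. Baskets restricted to nonnegative weights would be a natural next case, since our gradient identity relies on symmetric weights.

## A Proofs of the statistical analysis

### A.1 Upper bounds

**Proof of Theorem 1.** We may assume $\varepsilon_N\le e^{-2}$. Let $\varepsilon=\sup_x\|\Gamma(x)-\hat x\|$, and put
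$$x_t=\theta_{t-1}\varphi(X_t)-Y_t,\qquad x_t^*=f^*(X_t)-Y_t,\qquad h_t=x_t-x_t^*.$$
Algorithm 1 is projected gradient descent with the vectors $G_t=-(-1)^jA_t\,g_S\otimes\varphi(X_t)$. They satisfy $\mathbb E\|G_t\|^2\le m$. By (1), their mean given the past and $(X_t,Y_t)$ is $\sqrt{2/\pi}\,W^{-1}\Gamma(x_t)\otimes\varphi(X_t)$.

Expanding $\|\theta_t-\theta^*\|^2$ and summing gives
$$\sum_t\langle G_t,\theta_{t-1}-\theta^*\rangle\le\frac{\sqrt{mT}}2+\frac1{2\sqrt{mT}}\sum_t\|G_t\|^2.$$
Taking expectations,
$$\frac1T\sum_t\mathbb E\langle\Gamma(x_t),h_t\rangle\le\sqrt{\frac\pi2}\,\frac W{\sqrt n}.\tag{4}$$

By convexity of the norm and $\|h_t\|\le2$, we have $\langle\Gamma(x_t),h_t\rangle\ge\|x_t\|-\|x_t^*\|-2\varepsilon$. Jensen's inequality and Proposition 3 bound the excess risk by $C\varepsilon_N(1+\sqrt{N/n})$, which proves the first claim.

For the second, take $N=n$. Since $\alpha\le k/(2m)$, the condition $k\log^3n\le m^2$ gives, for every $N\le n$,
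$$\varepsilon_N\le e^{\sqrt2}\sqrt{1+\alpha\log N}\,N^{-\alpha}.\tag{5}$$
∎

**Proof of the upper bound in Theorem 3.** Assume first that $\varepsilon_N$ is small enough for Proposition 3 to give $\varepsilon\le1/2$. The function
$$D(x)=\langle\Gamma(x)-\hat x,x\rangle=\sum_jw_j\,\mathbb E_{\lambda_j}\big[\mathbf 1_{|S|\le k}\|x_S\|\big]-\|x\|$$
is even, positively homogeneous and Lipschitz. Its gradient off the coordinate hyperplanes is $\Gamma(x)-\hat x$, so it is $\varepsilon$-Lipschitz. We claim that for all $x$ and $x^*$, with $h=x-x^*$,
$$\langle\Gamma(x),h\rangle\ge\big(1+D(\hat h)\big)\big(\|x\|-\|x^*\|\big)-9\varepsilon^2\|x^*\|.\tag{6}$$

This is clear if $x=0$ or $h=0$. Otherwise, let $h_\perp$ be the component of $h$ orthogonal to $x$. Since $D$ is even,
$$|D(\hat x)-D(\hat h)|\le\varepsilon\min_\pm\|\hat x\pm\hat h\|\le\sqrt2\,\varepsilon\,\|h_\perp\|/\|h\|.$$
Therefore
$$\langle\Gamma(x),h\rangle=(1+D(\hat x))\langle\hat x,h\rangle+\langle\Gamma(x)-\hat x,h_\perp\rangle\ge(1+D(\hat h))\langle\hat x,h\rangle-3\varepsilon\|h_\perp\|.$$
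Put $b=\|x^*\|-\langle\hat x,x^*\rangle\ge0$. Then
$$\langle\hat x,h\rangle=\|x\|-\|x^*\|+b,\qquad \|h_\perp\|^2=\|x^*\|^2-\langle\hat x,x^*\rangle^2\le2\|x^*\|b.$$
Now (6) follows from $1+D(\hat h)\ge1/2$ and $b/2-3\varepsilon\sqrt{2\|x^*\|b}\ge-9\varepsilon^2\|x^*\|$.

Given the past and $X_t$, the vector $h_t$ is fixed. Moreover, $\|x_t\|-\|x_t^*\|$ has nonnegative conditional mean, because $f^*(X_t)$ is a conditional median. After conditioning, we may thus replace the factor $1+D(\hat h_t)$ in (6) by $1/2$. With (4), this gives
$$\mathbb E\,\mathcal R(\hat f)-\mathcal R(f^*)\le C\sigma\varepsilon_N^2+C\varepsilon_N\sqrt{N/n}.$$
If $\varepsilon_N$ is not small, the output $\hat f=0$ satisfies the same bound, since $\sigma\ge1$.

Choose $N=(\sigma^2n)^{1/(1+2\alpha)}\le n$. Then $N^{-\alpha}\sqrt{N/n}=\sigma N^{-2\alpha}=\sigma(\sigma^2n)^{-\gamma}$, and (5) concludes. ∎

### A.2 Lower bound

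We hide a direction $v$ in labels of the form $\xi v+Z+BV$, where $\xi$ is a random sign or zero, $Z$ is Gaussian noise, and $BV$ is a large sparse noise. The median responds to $v$ only through the labels with $V=0$. A small basket cannot tell whether $V=0$, so the contributions of the other labels can be arranged to cancel the signal.

#### A.2.1 Reduction to a Fourier condition

**Proposition 5.** Let $(\xi,V)$ take values in $\{-1,0,1\}\times\mathbb R^m$, with $\mathbb P(\xi\ne0)\le1/4$ and $\mathbb E\|V\|<\infty$. Suppose that its law is invariant under signed permutations of the coordinates of $V$, and that
$$\big|\mathbb E[\xi e^{i\langle u,V\rangle}]\big|\le\delta\quad\text{for every $k$-sparse }u.$$
If $T\delta^2\le m/2000$, then $\mathcal E(T)\ge c\,\mathbb E[\xi\mathbf 1_{V=0}]$, already for a constant feature map.

*Proof.* Let $\nu_0=\mathbb E[\xi\mathbf 1_{V=0}]$, which we may assume positive. Draw $v$ uniformly from $\{\pm1\}^m$. Let $Y_v=\xi v+Z+BV$, with $Z\sim\mathcal N(0,I_m)$ independent of $(\xi,V)$.

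*Step 1: the mean direction.* By invariance, $\mathbb E\widehat{Y_v}=b\,\hat v$ for each $v$, with $b$ independent of $v$. As $B\to\infty$, the contribution of the event $V\ne0$ tends to $\mathbb E\hat V=0$. Hence $b\to\nu_0\,\mathbb E\langle\hat v,\widehat{v+Z}\rangle$. Convexity and the Gaussian Poincaré bound $\operatorname{Var}\|v+Z\|\le1$ give
$$\mathbb E\langle\hat v,\widehat{v+Z}\rangle\ge\frac{\mathbb E\|v+Z\|-\mathbb E\|Z\|}{\sqrt m}\ge\sqrt{2-1/m}-1>\frac15.$$
Fix $B$ such that $b\ge\nu_0/5$.

*Step 2: questions with threshold zero.* For a $k$-sparse unit vector $u$, Fourier inversion gives
$$\mathbb P(\langle u,Y_v\rangle>0)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(t\langle u,v\rangle)}t\,e^{-t^2/2}\,\mathbb E[\xi e^{itB\langle u,V\rangle}]\,dt.$$
Flipping $v_i$ changes this probability by at most $|u_i|\delta$. The probability lies in $[3/8,5/8]$, since $Y_v$ is symmetric given $\xi=0$. So the Kullback–Leibler divergence between the two answers is at most $5u_i^2\delta^2$.

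We now follow Assouad's method. Let $P_v$ be the law of the transcript $\mathcal T$ of $T$ adaptive questions of this kind, including the learner's randomness. Let $v^{(i)}$ be $v$ with coordinate $i$ flipped. The chain rule gives $\sum_i\mathrm{KL}(P_v\|P_{v^{(i)}})\le5T\delta^2$. By Pinsker's inequality,
$$\mathbb E\big\|\mathbb E[\hat v\mid\mathcal T]\big\|^2\le\frac1m\sum_i\mathbb E\big|\mathbb E[v_i\mid\mathcal T]\big|\le\frac1m\sum_i\mathbb E_v\mathrm{TV}(P_v,P_{v^{(i)}})\le\sqrt{\frac{5T\delta^2}{2m}}\le\frac1{25}.$$
Thus every estimate $z$ in the unit ball satisfies $\mathbb E\langle\hat v,z\rangle\le1/5$.

*Step 3: arbitrary thresholds.* Let $\omega=2b/(1+2b)$. With probability $\omega$, the label is a uniform point $U$ of the unit sphere. Otherwise it is $e^\tau Y_v$, where $\tau$ is independent and uniform on $[R,2R]$. We will let $R\to\infty$ with everything else fixed.

Hyperplanes have probability zero, so we may assume that questions have $\|u\|=1$ and a threshold $y\ge0$. Conditioning on $Y_v$ gives
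$$\big|\mathbb P(e^\tau\langle u,Y_v\rangle>y)-\mathbb P(e^\tau>y)\,\mathbb P(\langle u,Y_v\rangle>0)\big|\le\frac{\mathbb E\big|\log|\langle u,Y_v\rangle|\big|}R.$$
The numerator is bounded uniformly in $u$, because $\langle u,Y_v\rangle$ has density at most one and a bounded first moment. Up to total variation $o(1)$, the whole transcript can therefore be simulated from the questions of Step 2, without knowing $v$. Every estimate $z$ then satisfies
$$\mathbb E\langle\hat v,\Pi z\rangle\le1/5+o(1),$$
where $\Pi$ is the projection on the unit ball.

*Step 4: the risk.* Let $\mathcal R_v$ be the risk under these labels. The convex function $1+\omega^{-1}(\mathcal R_v(z)-\mathcal R_v(0))$ converges locally uniformly to
$$\Psi_v(z)=\mathbb E\|z-U\|-\tfrac12\langle\hat v,z\rangle.$$
From $\max(1,\|z\|)\le\mathbb E\|z-U\|\le\sqrt{1+\|z\|^2}$, we get
$$\Psi_v(\hat v/\sqrt3)\le\sqrt3/2,\qquad \Psi_v(z)\ge1-\tfrac12\langle\hat v,\Pi z\rangle,\qquad \Psi_v(z)\ge2\ \text{ if }\|z\|=4.$$
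For large $R$, convexity makes the normalized risk at least $3/2$ outside the ball of radius four. So the medians lie in that ball, and the middle inequality holds for the normalized risk on all of $\mathbb R^m$, up to a uniform $o(1)$.

The average excess risk is then at least $\omega(1-\frac1{10}-\frac{\sqrt3}2-o(1))\ge\omega/40$. Dividing the labels by four enforces Assumption 1 with $\varphi\equiv1$. Finally, $\omega\ge2\nu_0/15$. ∎

#### A.2.2 An extremal generating function

A real sequence $(\nu_j)_{j\ge0}$ with $\sum|\nu_j|\le1/4$ defines a random pair $(J,\xi)$. The pair equals $(j,\operatorname{sign}\nu_j)$ with probability $|\nu_j|$, and $(0,0)$ with the remaining probability. Write
$$G(s)=\mathbb E[\xi s^J]=\sum_j\nu_js^j.$$

**Lemma 6.** Let $N\ge1$, $L=1+\pi^{-1}\log N$ and $\Lambda=1+\alpha\log N$. There is such a sequence with $\mathbb EJ\le\Lambda$ and

1. $c\Lambda^{-1/2}N^{-\alpha}\le G(0)\le N^{-\alpha}$;
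2. $|G|\le N^{-1/2}$ and $|G'|\le8L^2N^{-1/2}$ on $[1-k/m,1]$;
3. $|G'|\le8L^2G(0)$ on $[0,1]$.

*Proof.* The map $\cosh$ sends the strip $|\operatorname{Im}z|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, and identifies only $z$ with $-z$. Hence
$$Q(\cosh z)=\frac{\cos(Lz)}{\cosh(L\pi/2)}$$
defines a holomorphic function $Q$ on that domain, real on $(-1,\infty)$. If $\operatorname{Re}\cosh z>-1/L$, then $|\operatorname{Im}z|\le\frac\pi2(1+1/L)$, and so $|Q|\le e^{\pi/2}$. Cauchy's estimates give $|Q'|\le CL$ and $|Q''|\le CL^2$ on the right half-plane.

Let $a=k/(2m-k)=\sin(\pi\alpha)$, so that $aL\le\Lambda$. On the unit disc, define
$$G_0(s)=(1-s)^4Q(\zeta),\qquad \zeta=a\,\frac{1+s}{1-s}.$$
Here $\operatorname{Re}\zeta>0$, and
$$G_0'=-4(1-s)^3Q+2a(1-s)^2Q',\qquad G_0''=12(1-s)^2Q-12a(1-s)Q'+4a^2Q''.$$
Thus $|G_0|\le C$ and $|G_0''|\le C\Lambda^2$. By Parseval's identity, the Taylor coefficients $d_j$ of $G_0$ satisfy $\sum(1+j/\Lambda)^4d_j^2\le C$. Cauchy–Schwarz gives
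$$\sum_j(1+j/\Lambda)|d_j|\le C_0\sqrt\Lambda$$
for a universal $C_0\ge1$. Set $\nu_j=d_j/(4C_0\sqrt\Lambda)$. Then $\sum|\nu_j|\le1/4$ and $\mathbb EJ\le\Lambda$.

The value $G_0(0)=Q(a)=\cosh(L(\frac\pi2-\pi\alpha))/\cosh(L\pi/2)$ is within a factor two of $e^{-\pi\alpha}N^{-\alpha}$. This proves the first property.

The map $s\mapsto\zeta$ sends $[0,1)$ to $[a,\infty)$ and $[1-k/m,1)$ to $[1,\infty)$. On $[1,\infty)$, the variable $z$ is real, so $|Q|\le Q(1)\le N^{-1/2}$ and $|Q'|\le L^2Q(1)$. On $[a,1]$, we have $Q(\cos y)=Q(1)\cosh(Ly)\le Q(a)$, and
$$|Q'(\cos y)|=Q(1)\,\frac{L\sinh(Ly)}{\sin y}\le\frac\pi2L^2Q(a).$$
Since $|G_0'|\le4|Q|+2|Q'|$ on $[0,1)$, the other two properties follow. They extend to $s=1$ by continuity. ∎

#### A.2.3 Proof of Theorem 2

Take $(J,\xi)$ from Lemma 6 with $N=2000n$. Let
$$V=\sum_{l=1}^Jg_l\,e_{I_l},\tag{7}$$
where the $g_l$ are standard Gaussian scalars and the $I_l$ are uniform coordinates, all independent. Then
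$$\mathbb E[\xi e^{i\langle u,V\rangle}]=G(\chi(u)),\qquad \chi(u)=\frac1m\sum_{i=1}^me^{-u_i^2/2}.$$
If $u$ is $k$-sparse, then $\chi(u)\in[1-k/m,1]$, whatever its weights. Proposition 5 therefore applies with $\delta=N^{-1/2}$. Since $\mathbb E[\xi\mathbf 1_{V=0}]=G(0)$, the first bound follows.

For the second bound, we use the following result of Buhrman et al. (1999); see also de Wolf (2008, Theorem 1). *There is $c_0>0$ such that, for $\epsilon\in[2^{-m},1/3]$, every real polynomial within $\epsilon$ of $j\mapsto\mathbf 1_{j=0}$ on $\{0,\dots,m\}$ has degree at least $c_0\sqrt{m\log(1/\epsilon)}$.*

Let $\epsilon=\frac13\exp(-k^2/(c_0^2m))$. There is a sequence $(\nu_j)_{j=0}^m$, orthogonal to all polynomials of degree at most $k$, with $\sum|\nu_j|=1/4$ and $\nu_0\ge\epsilon/4$. If $\epsilon\ge2^{-m}$, this follows from the quoted result by linear programming duality. Otherwise, take $\nu_j=(-1)^j\binom mj2^{-m-2}$, which works because $k<m$.

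Let $V=g_S$, where $g$ is a standard Gaussian vector and $S$ is a uniform subset of size $J$. For $k$-sparse $u$,
$$\mathbb E[e^{i\langle u,V\rangle}\mid J=j]=\mathbb E\Big[\prod_{i:\,u_i\ne0}\big(1-\mathbf 1_{i\in S}(1-e^{-u_i^2/2})\big)\,\Big|\,J=j\Big].$$
This is a polynomial in $j$ of degree at most $k$, since $\mathbb P(I\subset S\mid J=j)=\binom j{|I|}/\binom m{|I|}$. Proposition 5 applies with $\delta=0$, for every $T$. ∎

### A.3 Lower bound with bounded noise

Let $N=(\sigma^2T)^{1/(1+2\alpha)}\le T$, and take $L$, $G$ and $(J,\xi)$ from Lemma 6. Define $V$ by (7), using only the coordinates $2,\dots,m$, and let $\chi$ average over those coordinates.

We define two labels $Y^+$ and $Y^-$. With probability $1/2$, the label is a point of the first axis with density $(1+|y|)^{-3}$. Otherwise it is $(\pm\xi+Z)e_1+BV$, where $Z\sim\mathcal N(0,1)$, $B=C_1L^4$, and $C_1$ is a large constant. Since $\mathbb E\|V\|^2=\mathbb EJ\le CL$, we have $\mathbb E\|Y^\pm\|\le CL^5$.

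*Separation.* Let $r(y)=\mathbb E\|ye_1-Y^+\|$. By symmetry and convexity, $\mathbb E\|z-Y^\pm\|\ge r(\pm z_1)$, with equality on the first axis.

The first component contributes $(1+|y|)^{-3}$ to $r''(y)$. Given $(\xi,V)$, the second contributes to $r'$ the Gaussian smoothing of a nondecreasing function with values in $[-\frac12,\frac12]$. Hence
$$(1+|y|)^{-3}\le r''(y)\le2.\tag{8}$$

To compute $b=-r'(0)$, use $y^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-t^2y/2}dt$, and write $e^{-t^2B^2\|V\|^2/2}=\mathbb E_ge^{itB\langle g,V\rangle}$. This gives
$$b=\int_0^\infty h(t)\,\mathbb E_g\,G(\chi(tBg))\,dt,\qquad h(t)=\frac{\mathbb E[(1+Z)e^{-t^2(1+Z)^2/2}]}{\sqrt{2\pi}}=\frac{e^{-t^2/(2+2t^2)}}{\sqrt{2\pi}\,(1+t^2)^{3/2}}.$$
Here $\int h=\frac12\mathbb E\operatorname{sign}(1+Z)\in(0.34,0.35)$, and $\mathbb E_g\chi(tBg)=(1+t^2B^2)^{-1/2}\le(tB)^{-1/2}$. The third property of Lemma 6 yields
$$\Big|b-G(0)\int h\Big|\le CL^2B^{-1/2}G(0).$$
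For $C_1$ large enough, $G(0)/4\le b\le G(0)/2\le1/8$. By (8), the minimizer of $r$ lies in $(0,8b]$, and $r(y)-\min r\ge b^2/4$ for all $y\le0$.

*Information.* A question with $u_1=0$ has the same law under $Y^+$ and $Y^-$. Otherwise, normalize $u_1=1$. Then $\chi(tBu)\ge1-\frac{k-1}{m-1}\ge1-\frac km$, and Fourier inversion gives
$$\mathbb P(\langle u,Y^+\rangle>y)-\mathbb P(\langle u,Y^-\rangle>y)=\frac1\pi\int_0^\infty\cos(ty)\,\frac{\sin t}t\,e^{-t^2/2}\,G(\chi(tBu))\,dt.$$
The function $t\mapsto\chi(tBu)$ is monotone. By the second property of Lemma 6, the factor multiplying $\cos(ty)$ has $L^1$ norm and total variation at most $CL^2N^{-1/2}$. With one integration by parts, the difference is at most $CL^2N^{-1/2}/(1+|y|)$ in absolute value.

The first component gives each answer a probability of at least $\frac14(1+|y|)^{-2}$. So the Kullback–Leibler divergence of one answer is at most $C_2L^4/N$, with $C_2\ge1$ universal.

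*Many inputs.* Let $X$ be uniform on $d=\lceil2C_2L^4T/N\rceil$ points with orthonormal features. For $v$ uniform on $\{\pm1\}^d$, let the label at input $x$ be distributed as $R\,Y^{v_x}$, where $R=c_1\sigma/L^5$. Then
$$\mathcal R(f^*)\le Cc_1\sigma,\qquad \|\theta^*\|\le8bR\sqrt d\le Cc_1\,\sigma N^{-\alpha}\sqrt{T/N}=Cc_1.$$
These distributions are admissible when $c_1$ is small.

Flipping $v_x$ affects a round only when $X_t=x$. The divergence between the two transcripts is thus at most $C_2L^4T/(Nd)\le1/2$. By Pinsker's inequality, $v_x\langle\hat f(x),e_1\rangle\le0$ with probability at least $1/4$, for each $x$. The average excess risk is at least
$$Rb^2/16\ge c\,\sigma N^{-2\alpha}/L^6.$$
As $L\le\log(eT)$, this completes the proof of Theorem 3. ∎

## B Stochastic gradients from small baskets

**Proof of Lemma 1.** Write $F_x(1-s)=(1-s)H(s)$, where $H_i(s)=\mathbb E[(\widehat{x_S})_i\mid i\in S]$ for $s\in[0,1)$. If $x_i=0$, then $H_i=0$. Otherwise, the identity $y^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-ty}dt$ and independence give
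$$H_i(s)=\frac{x_i}{\sqrt\pi}\int_0^\infty e^{-tx_i^2}\prod_{l\ne i}\Big(e^{-tx_l^2}+s\,(1-e^{-tx_l^2})\Big)\frac{dt}{\sqrt t}.$$
All coefficients of this polynomial have the sign of $x_i$. Hence $|H_i(s)|\le|H_i(|s|)|$ for complex $s$. For $s\in[0,1)$, Jensen's inequality gives
$$\sum_iH_i(s)^2\le\sum_i\mathbb E\big[(\widehat{x_S})_i^2\mid i\in S\big]=\frac{\mathbb E\|\widehat{x_S}\|^2}{1-s}\le\frac1{1-s}.\qquad∎$$

**Proof of Lemma 2.** Let $\vartheta=\pi/2-\beta$. On the strip $|\operatorname{Im}z|<\pi/2$, define
$$\lambda(z)=\frac{2a}{a+\cosh z},\qquad \Phi(z)=F_x(\lambda(z)),\qquad K(z)=\frac{2a\sinh z}{\cosh^2z-a^2}.$$
We have $1-|1-\lambda|^2=4a\operatorname{Re}(\cosh z)/|a+\cosh z|^2>0$. Lemma 1 therefore gives
$$\|\Phi(t+iy)\|\le\sqrt{\frac{2a}{\cosh t\,\cos y}}.\tag{9}$$

In the strip, the only poles of $K$ are $\pm i\vartheta$. Both have residue one, and $\Phi(\pm i\vartheta)=F_x(1)=\hat x$. The zeros of $\cos(Lz)$ are the points $\pm t_j$. The residues of the odd function $\Phi(z)K(z)/\cos(Lz)$ thus sum to
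$$\frac{2\hat x}{\cosh(L\vartheta)}-\frac2L\sum_{j\ge0}(-1)^jK(t_j)\Phi(t_j)=\frac2{\cosh(L\vartheta)}\Big(\hat x-\sum_jw_jF_x(\lambda_j)\Big).$$

Apply the residue theorem on rectangles with sides $\operatorname{Im}z=\pm(\pi/2-1/L)$ and $\operatorname{Re}z=\pm l\pi/L$, for integers $l\to\infty$. They contain $\pm i\vartheta$ because $1/L\le\beta/2$. On the vertical sides, $|\cos Lz|\ge1$ and $\Phi K\to0$. On the horizontal sides, $|\cos Lz|\ge\sinh(L\pi/2-1)$, and $\|\Phi\|\le\sqrt{\pi aL}$ by (9).

To bound $K$ there, use $\cosh^2z-a^2=\sinh(z-i\vartheta)\sinh(z+i\vartheta)$ and $|\sinh(t+iy)|^2=\sinh^2t+\sin^2y$. The imaginary parts of $z\pm i\vartheta$ have absolute values in $[\beta/2,\pi-\beta/2]$. So along each horizontal line,
$$\int|K|\,dt\le\int_{\mathbb R}\frac{2a\cosh t}{\sinh^2t+\sin^2(\beta/2)}\,dt=\frac{2\pi a}{\sin(\beta/2)}\le4\pi.$$
The bias is at most $2\sqrt{\pi aL}\,\cosh(L\vartheta)/\sinh(L\pi/2-1)\le C\sqrt{\beta L}\,e^{-\beta L}$.

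Finally, $0<K(t)\le2a/\sinh t$ for $t>0$, and $L>1$. Hence
$$W\le e^{L\vartheta}\sum_j\frac{2a}{L\sinh t_j}\le Ce^{L\vartheta}\,\beta(1+\log L)\le Ce^{L\vartheta}\sqrt{\beta L}.$$
The last step uses $\log L=\log(\beta L)+\log(1/\beta)$, with $\beta\le\pi/2$ and $\beta L\ge2$. ∎

**Proof of Proposition 3.** Write $p=k/m=\sin^2\psi$ with $\psi\in(0,\pi/2]$, and $\Delta=\sqrt{\log(N)/(2m)}$. The hypothesis forces $0<8\log N<k$. Thus $0<\Delta<\psi$, and $q=\sin^2(\psi-\Delta)\in(0,p)$.

The derivative of $y\mapsto\arcsin\frac{\sin^2y}{2-\sin^2y}$ is $\frac{2\sin y}{2-\sin^2y}$, which is at most $2\sqrt p$ on $(0,\psi)$. Since $\pi\alpha\ge p/2$,
$$\pi\alpha\ge\beta\ge\pi\alpha-2\sqrt p\,\Delta\ge\pi\alpha\Big(1-\sqrt{8\log(N)/k}\Big).$$
It follows that $e^{-\beta L}\le\varepsilon_N\le e^{-2}$ and $\sqrt{\beta L}\,e^{-\beta L}\le\varepsilon_N$. Lemma 2 gives a bias of at most $C\varepsilon_N$ before truncation, and $W\le C\varepsilon_N\sqrt N$.

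The divergence $\mathrm{kl}(p,q)$ between two Bernoulli laws is at least
$$-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)=-2\log\cos\Delta\ge\Delta^2.$$
By Chernoff's bound, $\mathbb P(|S|>k)\le e^{-m\Delta^2}=N^{-1/2}$ at every density $\lambda_j\le q$. Truncation therefore adds at most $WN^{-1/2}\le C\varepsilon_N$ to the bias. ∎

## C Arbitrary questions

We prove Proposition 4. Let $S$ have density $q=\frac12+\eta$. Subsampling twice gives $\mathbb E_SF_{x_S}(\lambda)=F_x(q\lambda)$ for $\lambda\in[0,1]$. Both sides are polynomials, so the identity holds for all $\lambda$.

The vector $\zeta=F_{x_S}(1/q)$ thus has mean $\hat x$ and depends only on the coordinates in $S$. Since $|1-1/q|<1$, Lemma 1 gives
$$\|\zeta\|\le(q(2q-1))^{-1/2}\le\eta^{-1/2}.$$

Draw a standard Gaussian vector $g$ and $\tau$ uniform on $[-1,1]$. With $x$ the current residual, ask for the bit
$$A=\operatorname{sign}(\langle g,\zeta\rangle)\,\operatorname{sign}(\sqrt\eta\,\|\zeta\|-\tau).$$
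Given $\zeta$, the vector $\sqrt{\pi/(2\eta)}\,Ag$ has mean $\zeta$ and second moment $\pi m/(2\eta)$. By Hoeffding's inequality, skipping the rounds with $|S|>k$ creates a bias of at most $\eta^{-1/2}e^{-2\eta^2m}$. The gradient descent argument of Theorem 1 gives the stated bound. ∎
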